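# Determinant scores for functional structural equation models: a sharp ridge threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional order of a functional structural equation model can be estimated by minimizing a sum of log-determinants of conditional covariance operators. This requires two regularizations, one for the determinant and a ridge for the regression. We ask how the two must be related if the score is to work for every model. For the truncated determinant of Lee and Li (2022), no relation works. For any diverging truncation level and vanishing ridge, a wrong order wins by an unbounded margin for generic coefficients on a graph with at most three nodes. For a determinant whose spectrum is shifted by $z$, the answer is sharp. With the kernel $\exp(-\gamma\|x-x'\|^2)$ and ridge $cz^b$, the score recovers the order of every nondegenerate model as $z\to0$ if and only if $b=1$ and $c\ge2\gamma$. Sufficiency follows from a new determinant inequality, which we derive from the entropic Kneser–Poulsen theorem. The resulting estimator is consistent without finite-dimensional effects, eigenvalue conditions, or assumptions on regressions in the wrong direction.

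**KEYWORDS:** directed acyclic graph, Fredholm determinant, functional data, kernel ridge regression, Kneser–Poulsen theorem, structural equation model

## 1 | INTRODUCTION

Many studies record several curves on each subject and ask which curves influence which. Lee and Li (2022) proposed a functional structural equation model (SEM) for this purpose. To assess a candidate order, they regress each function on its predecessors and add up the log-determinants of the residual covariance operators. These operators have determinant zero, so only their $q$ leading eigenvalues are kept. The regressions are ill posed, so a ridge $\tau$ is added.

For scalar variables, such a score is justified by a likelihood argument. For random functions, the laws fitted under different orders can be mutually singular, and the argument is unavailable. In this article, we ask whether the two regularizations can be coupled so that the score is valid over the whole model class.

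We first show that they cannot be when the determinant is truncated. We then replace truncation by a spectral shift $z$. If the feature map of the kernel is $L$-Lipschitz and $\tau\ge L^2z$, no order can score below the value given by the true errors. If also $\tau=O(z)$, the true orders attain this value in the limit. For the radial basis kernel, the constant $L^2$ cannot be lowered and the condition $\tau=O(z)$ cannot be removed.

Our results are related to three lines of research: directed graphs for functional data, determinant scores, and entropy inequalities.

For functional data, Lee and Li (2022, Theorem 1) justified their score when, under every permutation, the regressions act through finite-dimensional subspaces and have uncorrelated residual coordinates. They also assumed that the regression of every node on every subset is Hilbert–Schmidt. Zhou et al. (2023) and Yang et al. (2024) studied linear non-Gaussian models, and Lee et al. (2024) estimated an equivalence class under faithfulness. Li and Tan (2026) allow general errors, but require the norms of the conditional covariance operators to be ordered along the graph, and their estimation theory retains the assumption on every subset. Our conditions concern only the kernel and the equations that generate the data.

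For scalar variables, Bühlmann et al. (2014) related the score gap to a Kullback–Leibler divergence. Schultheiss and Bühlmann (2023) showed that a wrong order can win when the errors are not Gaussian. In our negative results the model is correctly specified, and regularization causes the failure. Shifted determinants are a known device: see Bach and Jordan (2002, 2003) for dependence measures and graph scores, and Minh (2017) for divergences between operators. Our contribution is to determine when they identify a direction.

Proving determinant inequalities through entropy is classical (Dembo et al., 1991). Our additional tool is the theorem of Aishwarya and Li (2024), by which contracting a random vector cannot increase its entropy after Gaussian noise is added.

Section 2 introduces the model and the two scores. Section 3 gives the population results. Section 4 describes the estimator, Section 5 establishes its consistency, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

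## 2 | MODEL

Let $\mathcal H$ be a separable, infinite-dimensional Hilbert space. Let $\kappa$ be a positive definite kernel on $\mathcal H$, with reproducing kernel Hilbert space $\mathcal K$ and feature map $\Phi(x)=\kappa(\cdot,x)$.

**Assumption 1** There is $L>0$ such that $\|\Phi(x)-\Phi(x')\|\le L\|x-x'\|$ for all $x,x'$.

**Assumption 2** The kernel satisfies $|\kappa|\le1$.

The radial basis kernel $\exp(-\gamma\|x-x'\|^2)$ satisfies both assumptions, with $L^2=2\gamma$. The following is the model of Lee and Li (2022), with two nondegeneracy requirements added.

**Definition 1** The vector $X=(X_1,\dots,X_p)$ follows a functional SEM on a directed acyclic graph if
$$X_i=\sum_{j\in\mathrm{pa}(i)}f_{ij}(X_j)+\varepsilon_i,\qquad f_{ij}=B_{ij}^*\Phi ,$$
where each $B_{ij}:\mathcal H\to\mathcal K$ is Hilbert–Schmidt and the errors $\varepsilon_i\sim N(0,\Gamma_i)$ are independent. We require each $\Gamma_i$ to be injective and each $f_{ij}$ to be nonconstant.

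For an order $\sigma$, let $\sigma(i)$ be the set of nodes that precede $i$. Let $\mathfrak S^0$ be the set of true orders, those with $\mathrm{pa}(i)\subseteq\sigma(i)$ for all $i$.

For $\mathtt A\not\ni i$ and $\tau\ge0$, define the conditional covariance operator by
$$\langle u,C^\tau_{i|\mathtt A}u\rangle=\inf_{\psi_j\in\mathcal K}\Big[\operatorname{var}\Big\{\langle u,X_i\rangle-\sum_{j\in\mathtt A}\psi_j(X_j)\Big\}+\tau\sum_{j\in\mathtt A}\|\psi_j\|^2\Big].\tag{1}$$
See also Fukumizu et al. (2009). Write $\Phi(X_{\mathtt A})=\{\Phi(X_j)\}_{j\in\mathtt A}$, let $\Sigma$ be its covariance, and let $\Lambda$ be its cross-covariance with $X_i$. For $\tau>0$,
$$C^\tau_{i|\mathtt A}=\operatorname{cov}(X_i)-\Lambda^*R,\qquad R=(\Sigma+\tau)^{-1}\Lambda .$$
This is the population version of the ridge estimator of Lee and Li (2022), with centred variables. By (1), the operator increases with $\tau$ and decreases with $\mathtt A$. Moreover,
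$$\Gamma_i\le C^\tau_{i|\sigma(i)}\le C^\tau_{i|\mathrm{pa}(i)}\le\Gamma_i+\tau\sum_{j}B_{ij}^*B_{ij},\qquad\sigma\in\mathfrak S^0.\tag{2}$$

Let $\lambda_m(\cdot)$ denote the $m$th largest eigenvalue. The *truncated score* of Lee and Li (2022) and the *shifted score* are
$$S(\sigma;q,\tau)=\sum_{i=1}^p\sum_{m=1}^q\log\lambda_m(C^\tau_{i|\sigma(i)}),\qquad T(\sigma;z,\tau)=\sum_{i=1}^p\log\det\big(I+z^{-1}C^\tau_{i|\sigma(i)}\big),$$
where $\det$ is the Fredholm determinant. The *gap* of a score is its minimum over wrong orders minus its minimum over true orders. A positive gap means that all minimizers are true orders, and a negative gap means that none is.

**Example 1** A heuristic calculation with the linear kernel, for which $L=1$, suggests what to expect. Suppose a leading coordinate of $X_1$ is copied, with small amplitude, into an almost noiseless coordinate of $X_2$. Let the copy have variance $s$. The reverse order uses the copy to predict $X_1$, and saves about $\log(1+s/\tau)$. Under truncation, it pays nothing for the extra variance of $X_2$ if $s$ is below the $q$th eigenvalue. Under the shift, it pays $\log(1+s/z)$, which covers the saving exactly when $\tau\ge z$. Signals in low-noise directions also underlie the near-perfect classification of Delaigle and Hall (2012).

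## 3 | ORDER DETERMINATION

We first treat the truncated score. We then state the determinant inequality, and use it to find the valid tunings of the shifted score.

### 3.1 | The truncated score

The negative results hold in the following regular setting.

**Assumption 3** The kernel is $\exp(-\gamma\|x-x'\|^2)$. All errors have the same injective covariance $\Gamma$, whose eigenvalues satisfy $\lambda_{m+1}/\lambda_m\to1$.

Brownian errors in $L^2[0,1]$ are an example. Let $\mathtt G_2$ be the graph $1\to2$, and let $\mathtt G_3$ have the edges $1\to2$, $1\to3$ and $2\to3$. We call a property *generic* if it holds on a countable intersection of dense open sets of coefficients $B=(B_{ij})$, in the Hilbert–Schmidt norm.

**Theorem 1** *Suppose Assumption 3 holds, $q_k\to\infty$ and $0\le\tau_k\to0$. Let $g_k$ be the gap of $S(\cdot;q_k,\tau_k)$.*

*(a) If $\liminf\tau_k/\lambda_{q_k}<\infty$, then $\liminf g_k=-\infty$ for generic $B$ on $\mathtt G_2$.*

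*(b) If $\limsup\tau_k/\lambda_{q_k}=\infty$, then $\liminf g_k=-\infty$ for generic $B$ on $\mathtt G_3$.*

Every such tuning sequence falls under at least one case. Case (a) includes $\tau=0$, which gives the population score in Theorem 1 of Lee and Li (2022). Our result does not contradict theirs, but it shows that their structural conditions cannot simply be dropped.

### 3.2 | A determinant inequality

Fix orthonormal bases of $\mathcal H$ and $\mathcal K$, and identify elements with their coordinate sequences. Let $W_i$ and $W_j'$ be independent sequences of independent standard normal variables, independent of the errors. Define
$$O_j=\Phi(X_j)+\sqrt\tau\,W_j',\qquad\rho=X_i-EX_i-R^*(O_{\mathtt A}-EO_{\mathtt A})+\sqrt z\,W_i.\tag{3}$$
The residual $\rho$ is well defined because $R$ is Hilbert–Schmidt. It is the error of the best linear prediction of $X_i+\sqrt zW_i$ from $O_{\mathtt A}$, and its covariance is $z+C^\tau_{i|\mathtt A}$. Put
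$$D_{i|\mathtt A}(z,\tau)=\mathrm{KL}\big\{\mathrm{law}(\rho,O_{\mathtt A})\,\big\|\,N(0,z+C^\tau_{i|\mathtt A})\otimes\mathrm{law}(O_{\mathtt A})\big\}.$$
This divergence vanishes exactly when the residual is Gaussian and independent of the predictors.

**Theorem 2** *Suppose Assumption 1 holds and $X_i=Y_i+\varepsilon_i$, where the errors are as in Definition 1 and $Y_i$ is any square-integrable function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. If $\tau\ge L^2z>0$, then for every order $\sigma$,*
$$T(\sigma;z,\tau)\ \ge\ \sum_{i=1}^p\log\det(I+z^{-1}\Gamma_i)+2\sum_{i=1}^pD_{i|\sigma(i)}(z,\tau).\tag{4}$$

The inequality is nonasymptotic, and the signals $Y_i$ need be neither additive nor continuous. For the linear kernel with $\tau=z$, Schur complementation shows that $T$ is the same for all orders. There is no such identity for a nonlinear kernel, because a node enters as $X_j$ when it is a response and as $\Phi(X_j)$ when it is a predictor. The Kneser–Poulsen theorem lets us compare these two roles.

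### 3.3 | The shifted score

Define $D_{i|\mathtt A}(0,0)$ in the same way, taking $O_{\mathtt A}=\Phi(X_{\mathtt A})$ and taking $\rho$ to be the centred residual of the $L^2$ projection in (1) with $\tau=0$. Let $D(\sigma)=\sum_iD_{i|\sigma(i)}(0,0)\in[0,\infty]$. This is the functional counterpart of the likelihood gap of Bühlmann et al. (2014).

**Theorem 3** *Suppose $X$ follows a functional SEM, Assumption 1 holds, $z\to0$ and $L^2z\le\tau=O(z)$. Let $\sigma^0\in\mathfrak S^0$.*

*(a) $T(\sigma^0;z,\tau)-\sum_i\log\det(I+z^{-1}\Gamma_i)\to0$.*

*(b) For every $\sigma$, $\liminf\{T(\sigma;z,\tau)-T(\sigma^0;z,\tau)\}\ge2D(\sigma)$.*

*(c) Under Assumption 2, $D(\sigma)>0$ for every $\sigma\notin\mathfrak S^0$, so the gap is eventually bounded below by a positive constant.*

The main assertion is (b): the score retains at least the full likelihood gap, even when the competing laws are singular. Part (c) is then an application of Cramér's decomposition theorem. Both restrictions on the ridge are needed.

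**Theorem 4** *Suppose Assumption 3 holds, $0<z_k\to0$ and $0\le\tau_k\to0$. Let $g_k$ be the gap of $T(\cdot;z_k,\tau_k)$.*

*(a) If $\liminf\tau_k/z_k<2\gamma\exp(-8\gamma\operatorname{tr}\Gamma)$, then $\liminf g_k=-\infty$ for generic $B$ in a ball about zero on $\mathtt G_2$.*

*(b) If $\limsup\tau_k/z_k=\infty$, then $\liminf g_k=-\infty$ for generic $B$ on $\mathtt G_3$.*

Since $\operatorname{tr}\Gamma$ can be arbitrarily small, Theorems 3 and 4 give the following characterization.

**Corollary 1** *For the radial basis kernel, let $\tau=cz^b$ with $b,c>0$. The shifted score has an eventually positive gap as $z\to0$, in every functional SEM, if and only if $b=1$ and $c\ge2\gamma$.*

## 4 | ESTIMATION

Let $X^1,\dots,X^n$ be independent, fully observed copies of $X$. Let $K_j$ and $H_j$ be the doubly centred $n\times n$ matrices formed from the entries $\kappa(X_j^a,X_j^b)/n$ and $\langle X_j^a,X_j^b\rangle/n$.

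Following Lee and Li (2022), we allow the predictors of node $i$ to be restricted to a fixed candidate set $\mathtt M_i\supseteq\mathrm{pa}(i)$. Taking all other nodes is always permitted. With $K_{\sigma,i}=\sum_{j\in\sigma(i)\cap\mathtt M_i}K_j$, the plug-in shifted score is
$$\widehat T(\sigma)=\sum_{i=1}^p\log\frac{\det(I_n+\tau^{-1}K_{\sigma,i}+z^{-1}H_i)}{\det(I_n+\tau^{-1}K_{\sigma,i})}.\tag{5}$$
We set $\tau=L^2z$ and let $\widehat\sigma$ minimize (5). Given the kernel, $z$ is the only tuning parameter.

## 5 | THEORY

Let $p\ge2$, let $s\ge1$ bound the sizes of the candidate sets, and put
$$\eta_n=\frac{\{(s+1)\log p\}^{3/2}}{z\sqrt n}.$$
Let $g$ be the gap of the population shifted score with the same candidate sets.

**Theorem 5** *Suppose $X$ follows a functional SEM, Assumptions 1 and 2 hold, and $\operatorname{tr}\Gamma_i+\sum_j\|B_{ij}\|_{\rm HS}\le m_0$ for all $i$. If $z\le1$, $\eta_n\le1$ and $g>0$, then*
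$$P(\widehat\sigma\notin\mathfrak S^0)\le c_0\,p\,\eta_n/g,$$
*where $c_0$ depends only on $L$ and $m_0$. In particular, if $z_n\to0$ and $nz_n^2\to\infty$, then $P(\widehat\sigma\in\mathfrak S^0)\to1$ for every fixed functional SEM.*

Thus one tuning sequence, such as $z_n=n^{-1/3}$, serves the whole model class. In contrast to Theorem 3 of Lee and Li (2022), no eigenvalue spacing, decay rate or bound on reverse regression operators is involved.

## 6 | DISCUSSIONS

The negative results concern population scores with tuning that does not depend on $B$. They give failure along a subsequence, for coefficients that are generic in the Baire sense. They do not say how often failure occurs at practical sample sizes, and they do not cover the further Karhunen–Loève truncation that Lee and Li (2022) use for computation.

For the shifted score with the radial basis kernel and vanishing ridge, one case is undecided: $\tau/z$ is bounded, has lower limit $2\gamma$, and falls below $2\gamma$ infinitely often. We have not treated discretely observed curves or the selection of edges once the order is known.

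## APPENDIX: PROOFS

We use the following consequence of the concavity of $\log\det$. For trace-class operators $0\le A'\le A$ and $s>0$,
$$\operatorname{tr}\{(s+A)^{-1}(A-A')\}\le\log\frac{\det(I+A/s)}{\det(I+A'/s)}\le\operatorname{tr}\{(s+A')^{-1}(A-A')\}.\tag{6}$$

### A.1 | Proof of Theorem 2

Write $h$ for differential entropy and $\mathcal I$ for mutual information.

**Lemma 1** (Aishwarya & Li, 2024, Theorem 1.7) *If $\Psi:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz and $W$ is standard normal and independent of a random vector $V$, then $h\{\Psi(V)+W\}\le h(V+W)$.*

**Lemma 2** *Let $\varepsilon\sim N(0,\Gamma)$ be nonsingular in $\mathbb R^d$ and independent of a random element $F$. Let $X=Y+\varepsilon$, where $Y$ is a square-integrable function of $F$. Let $G$ be a random element with $\mathcal I(\varepsilon;G\mid F)<\infty$. Let $W,W'$ be independent standard normal vectors, independent of $(\varepsilon,F,G)$. If $\Psi:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz and $O=\Psi(X)+W'$, then*
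$$h(X+W\mid G)-h(\varepsilon+W)\ge\mathcal I(F;O\mid G)-\mathcal I(\varepsilon;G\mid F).$$

*Proof.* We reveal a suitable auxiliary variable, as in the side-information bounds for Gaussian channels (Etkin et al., 2008). Put
$$M=\Gamma(I+\Gamma)^{-1},\qquad U=MY+\varepsilon,\qquad V=(I-M)Y+W.$$
Then $O=\Psi\{U+(I-M)Y\}+W'$. Applying Lemma 1 conditionally on $(U,G)$ gives
$$\mathcal I(F;O\mid U,G)=h(O\mid U,G)-h(W')\le h(V\mid U,G)-h(W)=\mathcal I(F;V\mid U,G).$$
Adding $\mathcal I(F;U\mid G)$ to both sides yields
$$\mathcal I(F;O\mid G)\le\mathcal I(F;U,O\mid G)\le\mathcal I(F;U,V\mid G).$$

The pair $(U,V)$ is in linear bijection with $(U+V,\xi)$, where
$$U+V=X+W,\qquad\xi=(I-M)U-MV=(I-M)\varepsilon-MW.$$
Hence
$$\mathcal I(F;U,V\mid G)=h(X+W,\xi\mid G)-h(\varepsilon+W,\xi\mid F,G).$$
The first entropy is at most $h(X+W\mid G)+h(\xi)$. Since $\operatorname{cov}(\xi,\varepsilon+W)=(I-M)\Gamma-M=0$, the Gaussian vectors $\xi$ and $\varepsilon+W$ are independent. The second entropy therefore equals
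$$h(\varepsilon+W)+h(\xi)-\mathcal I(\varepsilon,W;F,G).$$
Finally, $\mathcal I(\varepsilon,W;F,G)=\mathcal I(\varepsilon;G\mid F)$. ∎

*Step 1: finite dimensions.* Let $P_d$ and $Q_d$ project onto the first $d$ coordinates of $\mathcal H$ and $\mathcal K$, padding the features with zeros if necessary. Replace the responses by $P_dX_i$ and the features by $Q_d\Phi(P_dX_j)$, and keep $d$ coordinates of each noise in (3). The map $x\mapsto\tau^{-1/2}Q_d\Phi(\sqrt zx)$ is 1-Lipschitz because $\tau\ge L^2z$.

Let $F_i=(\varepsilon_1,\dots,\varepsilon_{i-1})$. After rescaling, Lemma 2 and the data processing inequality give
$$h\{P_d(X_i+\sqrt zW_i)\mid O_{\sigma(i)}\}-h\{P_d(\varepsilon_i+\sqrt zW_i)\}\ge\mathcal I(F_i;O_i\mid O_{\sigma(i)})-\mathcal I(\varepsilon_i;O_{\sigma(i)}\mid F_i).\tag{7}$$
All terms are finite, since $(O_1,\dots,O_p)$ is a square-integrable vector plus independent nonsingular Gaussian noise.

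Put $m_{ij}=\mathcal I(\varepsilon_i;O_j\mid F_i,O_{\sigma(j)})\ge0$. The chain rule, applied in the true order and in the order $\sigma$ respectively, gives
$$\mathcal I(F_j;O_j\mid O_{\sigma(j)})=\sum_{i<j}m_{ij},\qquad\mathcal I(\varepsilon_i;O_{\sigma(i)}\mid F_i)=\sum_{j\in\sigma(i)}m_{ij}.$$
If $j<i$, then $F_i$ determines $X_j$, and so $m_{ij}=0$. The right sides of (7) therefore sum to
$$\sum_{i<j,\ j\notin\sigma(i)}m_{ij}\ge0.$$

Since $\rho$ is centred with covariance $z+C^\tau_{i|\sigma(i)}$, the first entropy in (7) equals
$$h(\rho\mid O_{\sigma(i)})=\tfrac12\log\det\{2\pi e(z+C^\tau_{i|\sigma(i)})\}-D_{i|\sigma(i)}(z,\tau).$$
The second is the entropy of a Gaussian vector with covariance $z+P_d\Gamma_iP_d$. Summing (7) proves (4) for the projected variables.

*Step 2: the limit.* As $d\to\infty$, the projected responses and features converge in $L^2$. Their covariance operators thus converge in trace norm, and the operators $R$ converge in Hilbert–Schmidt norm. So the determinants converge, and every coordinate of $(\rho,O_{\sigma(i)})$ converges in $L^2$. Both laws in the definition of $D_{i|\sigma(i)}$ then converge weakly on the sequence space. The joint lower semicontinuity of the Kullback–Leibler divergence gives (4). ∎

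### A.2 | Proof of Theorem 3

(a) By (2) and (6), the difference lies between $0$ and
$$\frac\tau z\sum_{i,j}\operatorname{tr}\{z(z+\Gamma_i)^{-1}B_{ij}^*B_{ij}\}.$$
Since $\Gamma_i$ is injective, the contractions $z(z+\Gamma_i)^{-1}$ tend strongly to zero. Since $B_{ij}^*B_{ij}$ is trace class, each trace tends to zero.

(b) Fix $u$. Let $\pi$ be the $L^2$ projection of the centred variable $\langle u,X_i\rangle$ onto the closed span of the centred additive predictors. The objective in (1) equals
$$\langle u,C^0_{i|\mathtt A}u\rangle+\operatorname{var}\Big\{\pi-\sum_j\psi_j(X_j)\Big\}+\tau\sum_j\|\psi_j\|^2.$$
Its minimum decreases to the first term as $\tau\to0$. Hence the last two terms, evaluated at the minimizer $Ru$, tend to zero. By (3), each coordinate of $(\rho,O_{\mathtt A})$ converges in $L^2$ to its counterpart at $z=\tau=0$. Lower semicontinuity gives $\liminf D_{i|\mathtt A}(z,\tau)\ge D_{i|\mathtt A}(0,0)$. Now label the nodes in a true order, and combine (4) with (a).

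(c) Let $i$ be the first node in $\sigma$ that has a parent outside $\mathtt A=\sigma(i)$. The set $\mathtt A$ contains the parents of all its members, so $X_{\mathtt A}$ is a function of $\varepsilon_{\mathtt A}$. Thus $\varepsilon_i$ is independent of $(Y_i,X_{\mathtt A})$, where $Y_i=X_i-\varepsilon_i$.

Suppose $D_{i|\mathtt A}(0,0)=0$. Then each $\langle u,X_i\rangle$ is Gaussian conditionally on $\Phi(X_{\mathtt A})$. Cramér's theorem states that independent summands of a Gaussian variable are Gaussian, possibly degenerate. So $\langle u,Y_i\rangle$ is conditionally Gaussian. It is bounded by Assumption 2, and hence conditionally constant. Therefore $Y_i$ is almost surely a function of $\varepsilon_{\mathtt A}$.

Let $j$ be the last parent of $i$ outside $\mathtt A$, in a true order. No other parent of $i$ depends on $\varepsilon_j$. Hence $f_{ij}(Y_j+\varepsilon_j)$ is almost surely a function of the errors other than $\varepsilon_j$. By Fubini's theorem, $f_{ij}(y+\varepsilon_j)$ is almost surely constant for some $y$. But $f_{ij}$ is continuous and $\varepsilon_j$ has full support, so $f_{ij}$ is constant. This contradicts Definition 1. ∎

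### A.3 | Proofs of Theorems 1 and 4

We treat both scores together and suppress $k$. Write $\ell(A)$ for $\sum_{m\le q}\log\lambda_m(A)$ or for $\log\det(I+A/z)$, as appropriate. In the truncated case, put $z=\lambda_q$.

Let $e_m$ be the eigenvectors of $\Gamma$, and put
$$x_m=\langle x,e_m\rangle,\qquad Z_m=\lambda_m^{-1/2}\langle X_1,e_m\rangle,\qquad w(x)=e^{-\gamma\|x\|^2}.$$
Expanding $\kappa(x,x')=w(x)w(x')e^{2\gamma\langle x,x'\rangle}$ shows that the functions $x^\alpha w(x)$, for finitely supported multi-indices $\alpha$, are orthogonal in $\mathcal K$ with squared norms $\alpha!/(2\gamma)^{|\alpha|}$ (cf. Steinwart et al., 2006). In particular, $\|\cos(tx_1)w\|^2=\cosh\{t^2/(2\gamma)\}$.

Optimizing over multiples of a single $\psi\in\mathcal K$ in (1) gives, for $j\in\mathtt A$,
$$\langle u,\{\operatorname{cov}(X_i)-C^\tau_{i|\mathtt A}\}u\rangle\ge\frac{\operatorname{cov}\{\langle u,X_i\rangle,\psi(X_j)\}^2}{\operatorname{var}\psi(X_j)+\tau\|\psi\|^2}.\tag{8}$$

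**Lemma 3** *Let $0\le A'\le A\le\bar A$ be injective and trace class, and let $s\ge z$. Suppose $\bar Ae_n=d_ne_n$ for $n$ in a set $\mathtt N$ of size $N$. Then*
$$\ell(A)-\ell(A')\ge\sum_{n\in\mathtt N}\frac{\langle e_n,(A-A')e_n\rangle}{s+d_n}-\frac{N\lambda_{q+1}(A)}s,$$
*where the last term is omitted for the shifted score.*

*Proof.* Let $G=A-A'$ and $G_0=G^{1/2}\Pi G^{1/2}$, where $\Pi$ projects onto the span of $\{G^{1/2}e_n:n\in\mathtt N\}$. Then $0\le G_0\le G$, the rank of $G_0$ is at most $N$, and $\langle e_n,G_0e_n\rangle=\langle e_n,Ge_n\rangle$ for $n\in\mathtt N$.

The eigenvalues $\alpha_m$ of $A$ and $\alpha_m'$ of $A-G_0$ satisfy $\alpha_{m+N}\le\alpha_m'\le\alpha_m$. By (6),
$$\sum_m\log\frac{s+\alpha_m}{s+\alpha'_m}\ge\operatorname{tr}\{(s+\bar A)^{-1}G_0\}\ge\sum_{n\in\mathtt N}\frac{\langle e_n,Ge_n\rangle}{s+d_n}.$$
The terms with $m>q$ sum to at most $s^{-1}\sum_{m>q}(\alpha_m-\alpha_{m+N})\le N\alpha_{q+1}/s$. Each term on the left can only increase when $s$ is lowered to $z$ or to $0$. Finally, $\ell(A')\le\ell(A-G_0)$. ∎

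*Reduction to a density statement.* Call $B$ *finite* if all $f_{ij}$ take values in $\operatorname{span}\{e_1,\dots,e_r\}$ for some $r$. Finite coefficients are dense. For $\tau>0$, the scores are continuous in $B$, because $B\mapsto X$ is continuous in $L^2$.

In each case below we specify a continuous function $\Delta_k(B)\ge g_k$. We show that every neighbourhood of a finite $B$ contains, for each $M$, a point at which $\Delta_k<-M$ for some $k\ge M$. The sets $\bigcup_{k\ge M}\{\Delta_k<-M\}$ are then open and dense, and their intersection gives the result. Coefficients with a constant $f_{ij}$ form a closed nowhere dense set, which we discard.

Fix a finite $B$. Let $X^0$ denote its model and $X$ the perturbed model, driven by the same errors. Write $C_0=\operatorname{cov}f_{21}(X_1)$ for the unperturbed $f_{21}$.

**Proof of parts (a).** Pass to a subsequence on which $\tau\le cz$, with $c>0$. By (2) and monotonicity in $\tau$, we may take
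$$\Delta_k=\ell\{\operatorname{cov}(X_2)\}+\ell(C^{cz}_{1|2})-2\ell(\Gamma).$$
Put $a=\exp\{-\gamma(4\operatorname{tr}\Gamma+\|B\|_{\rm HS}^2)\}$. For Theorem 4, choose $c<2\gamma e^{-8\gamma\operatorname{tr}\Gamma}$ and work in the ball on which $c<2\gamma a^2$.

Fix $N$ and $v>0$. Choose distinct indices $n_1,\dots,n_N$, depending on $k$, with $\lambda_{n_m}=o(z)$. Let $\Pi$ project onto the span of the $e_{n_m}$. Set
$$X_2=X_2^0+\sqrt{vz}\sum_{m\le N}Z_mw(X_1)e_{n_m}.$$
The squared norm of this change in $B$ is $vz\sum_{m\le N}(2\gamma\lambda_m)^{-1}\to0$.

The variables $Z_mw(X_1)$ are uncorrelated and have variance at most one. Hence
$$\operatorname{cov}(X_2)\le\Gamma+(1+v^{-1})C_0+v(1+v)z\Pi.\tag{9}$$
Let $c_1=(1+v^{-1})\operatorname{tr}(C_0)/\lambda_r$. For the shifted score, (6) gives
$$\ell\{\operatorname{cov}(X_2)\}-\ell(\Gamma)\le c_1+Nv(1+v).$$
For the truncated score, take $v=1/2$. Eventually $\lambda_{n_m}+3z/4<\lambda_q$, so the last term of (9) does not affect the $q$ leading eigenvalues of the right side. The difference is then at most $c_1$.

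Next let $\psi_m(x)=x_{n_m}w(x)$, which has squared norm $1/(2\gamma)$. We have $\psi_m(X_2)/\sqrt{vz}\to Z_mw(X_1)w(X_2^0)$ in $L^2$. Also
$$E(Z_m^2\|X_1\|^2)\le3\operatorname{tr}\Gamma,\qquad E(Z_m^2\|X_2^0\|^2)\le\operatorname{tr}\Gamma+\|B\|^2_{\rm HS}.$$
Jensen's inequality under the probability measure $Z_m^2\,dP$ therefore gives $E\{Z_m^2w(X_1)w(X_2^0)\}\ge a$. By (8),
$$\langle e_m,(\Gamma-C^{cz}_{1|2})e_m\rangle\ge\lambda_m\{\eta-o(1)\},\qquad\eta=\frac{va^2}{v+c/(2\gamma)}.$$
Lemma 3, with $A=\bar A=\Gamma$ and $s=\sqrt z$, gives $\ell(\Gamma)-\ell(C^{cz}_{1|2})\ge N\eta-o(1)$.

For the truncated score, $\Delta_k\le c_1-N\eta+o(1)$. For the shifted score, $\Delta_k\le c_1-N\{\eta-v(1+v)\}+o(1)$, and the expression in braces is positive for small $v$ because $c<2\gamma a^2$. As $N$ is arbitrary, the density statement follows. ∎

**Proof of parts (b).** Pass to a subsequence on which $\tau/z\to\infty$, and put $s=\sqrt{z\tau}$. Comparing the order $(1,3,2)$ with the only true order $(1,2,3)$, we take
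$$\Delta_k=\{\ell(C^\tau_{3|1})-\ell(C^\tau_{3|12})\}-\{\ell(C^\tau_{2|1})-\ell(C^\tau_{2|13})\}.\tag{10}$$
We add to $X_2$ signals that the ridge regression on $X_1$ misses, but that products of coordinates of $X_3$ predict.

*Step 1: construction.* Let $\beta=(\lambda_1^{-1}+6\gamma)^{-1}$, and fix an integer $\nu>1/(2\gamma\beta)$. Put
$$a=2^{-\nu}E\{w(X_1)^{\nu+2}w(X_3^0)\},\qquad b=1+\frac{\nu!}{(2\gamma)^{\nu+1}},\qquad\eta=\frac{a^2}{2b}>0.$$
We fix $N$, then a small $\delta>0$, then a large $t$, and finally let $k\to\infty$.

Let $K=\delta^{-2\nu-2}e^{\nu t^2/(2\gamma)}$. By Assumption 3, there is a set $J$ of $N$ consecutive indices with $\lambda_m/(K\tau)\to1$ for $m\in J$. Choose distinct indices $n_0$ and $n_m$, $m\in J$, whose eigenvalues are $o(z)$. Add to $f_{21}$ the function
$$\sqrt s\sum_{m\in J}\phi_m(x)e_{n_m},\qquad\phi_m(x)=\lambda_m^{-1/2}x_m\cos(\nu tx_1)w(x),$$
and add to $f_{31}$ the function
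$$\delta e^{-t^2/(4\gamma)}\cos(tx_1)w(x)e_{n_0}+\delta\sum_{m\in J}x_mw(x)e_{n_m}.$$
The squared Hilbert–Schmidt norm of the first change is $O(s/\tau)\to0$. That of the second is at most $\delta^2\{1+N/(2\gamma)\}$, uniformly in $t$. So the perturbation can be made arbitrarily small.

*Step 2: the second difference in (10) is large.* Write $\xi=\langle X_1,e_1\rangle$, and let $\psi_m(x)=x_{n_m}x_{n_0}^\nu w(x)$, so that $\|\psi_m\|^2=b-1$. As $k\to\infty$, $w(X_3)$ converges in probability to
$$w_t=w(X_3^0)\exp\{-\gamma\delta^2e^{-t^2/(2\gamma)}\cos^2(t\xi)w(X_1)^2\}.$$
By the choice of $K$ and of the indices, we have in $L^2$
$$\tau^{-1/2}\psi_m(X_3)-Z_m\cos^\nu(t\xi)w(X_1)^{\nu+1}w_t\to0,\qquad s^{-1/2}\langle X_2,e_{n_m}\rangle-\phi_m(X_1)\to0.$$
Since $m\to\infty$, $Z_m^2$ tends weakly to $1$ in $L^2$. The covariance of the two normalized variables thus tends to
$$a_t=E\{\cos(\nu t\xi)\cos^\nu(t\xi)w(X_1)^{\nu+2}w_t\}.$$
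The trigonometric polynomial $\cos(\nu\theta)\cos^\nu\theta$ has constant term $2^{-\nu}$, and $w_t\to w(X_3^0)$ uniformly as $t\to\infty$. So $a_t\to a$ by the Riemann–Lebesgue lemma. By (8),
$$\langle e_{n_m},\{\operatorname{cov}(X_2)-C^\tau_{2|13}\}e_{n_m}\rangle\ge s\{a_t^2/b-o(1)\}.\tag{11}$$

For the regression on node 1 alone, use $(\Sigma+\tau)^{-1}\le\tau^{-1}$. With $X_1'$ an independent copy of $X_1$,
$$\langle e_{n_m},\{\operatorname{cov}(X_2)-C^\tau_{2|1}\}e_{n_m}\rangle\le\frac s\tau E\{\phi_m(X_1)\phi_m(X_1')\kappa(X_1,X_1')\}.\tag{12}$$
This expectation factorizes over coordinates. In coordinate $l$, the weight $\exp[-\gamma\{x_l^2+x_l'^2+(x_l-x_l')^2\}]$ has mean at most one. It tilts $(x_l,x_l')$ into a centred normal pair with precision matrix
$$\lambda_l^{-1}I+2\gamma\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
Under the tilted laws, $0\le E(x_mx_m')\le2\gamma\lambda_m^2$ and $\operatorname{var}(x_1\pm x_1')\ge2\beta$. The latter gives $0\le E\{\cos(\nu tx_1)\cos(\nu tx_1')\}\le e^{-\beta\nu^2t^2}$. So (12) is at most $s\{2\gamma Ke^{-\beta\nu^2t^2}+o(1)\}$.

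By the choice of $\nu$, $Ke^{-\beta\nu^2t^2}\to0$ as $t\to\infty$. For large $t$ and then large $k$, (11) and (12) give
$$\langle e_{n_m},(C^\tau_{2|1}-C^\tau_{2|13})e_{n_m}\rangle\ge\eta s,\qquad m\in J.$$

Let $\Pi$ project onto the span of $\{e_{n_m}:m\in J\}$. The variables $\phi_m(X_1)$ are uncorrelated with variance at most one, so $C^\tau_{2|1}\le\bar A=\Gamma+2C_0+2s\Pi$. As $\bar A-\Gamma$ has rank at most $r+N$, in the truncated case $\lambda_{q+1}(\bar A)\le\lambda_{q+1-r-N}=o(s)$. Lemma 3 now gives
$$\ell(C^\tau_{2|1})-\ell(C^\tau_{2|13})\ge N\eta/3-o(1).\tag{13}$$

*Step 3: the first difference in (10) is bounded.* Since $C^\tau_{3|12}\le C^\tau_{3|1}$, for either score this difference is at most
$$\sup_{\zeta>0}\ \log\frac{\det(I+C^\tau_{3|1}/\zeta)}{\det(I+C^\tau_{3|12}/\zeta)}.$$
Let $\mathcal J$ denote twice the mutual information of jointly Gaussian variables with the same covariances as its arguments. It is a log-ratio of determinants of linear prediction error covariances, and it obeys the chain rule.

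Split $X_3+\sqrt\zeta W_3$ into its first $r$ coordinates $U$ and the remaining coordinates $V$. The log-ratio above equals
$$\mathcal J(U,V;O_2\mid O_1)\le\mathcal J(U;O_2\mid O_1,V)+\mathcal J(V,O_1;O_2).\tag{14}$$
The noise in $U$ has covariance at least $\lambda_rI$, and is independent of the signal in $U$ and of $(O_1,O_2,V)$. Hence the first term on the right is at most
$$c_2=(\|B_{31}\|_{\rm HS}+\|B_{32}\|_{\rm HS})^2/\lambda_r,$$
where the coefficients are the unperturbed ones.

The pair $(V,O_1)$ is a function of $X_1$ and of noises independent of $(X_1,O_2)$. Put $\Sigma_w=E\operatorname{cov}\{\Phi(X_2)\mid X_1\}$ and $\Sigma_b=\operatorname{cov}E\{\Phi(X_2)\mid X_1\}$. Any prediction of $O_2$ from $(V,O_1)$ has error covariance at least $\tau+\Sigma_w$. By (6), the last term of (14) is at most
$$\operatorname{tr}\{(\tau+\Sigma_w)^{-1}\Sigma_b\}=E\sup_\psi\big[E\{\psi(X_2)\mid X_1\}-E\psi(X_2)\big]^2,\tag{15}$$
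where the supremum is over $\psi\in\mathcal K$ with $E\operatorname{var}\{\psi(X_2)\mid X_1\}+\tau\|\psi\|^2\le1$.

For such $\psi$, we have $|\psi(X_2)-\psi(X_2^0)|\le d$, where $d=L\tau^{-1/2}\|X_2-X_2^0\|$ is a function of $X_1$ with $Ed^2\le L^2Ns/\tau\to0$. Thus $E\operatorname{var}\{\psi(X_2^0)\mid X_1\}\le1+o(1)$, uniformly in $\psi$.

Any two conditional laws of $X_2^0$ given $X_1$ have $\chi^2$ divergence at most $c_3=\exp(4\|B_{21}\|_{\rm HS}^2/\lambda_r)$. By the Cauchy–Schwarz inequality,
$$\big[E\{\psi(X_2^0)\mid X_1=x\}-E\{\psi(X_2^0)\mid X_1=x'\}\big]^2\le c_3\operatorname{var}\{\psi(X_2^0)\mid X_1=x'\}.$$
Averaging over $x'$, we find that the bracket in (15) is bounded in absolute value by $c_3^{1/2}\{1+o(1)\}+d+Ed$. So (15) is at most $c_3+o(1)$.

Together with (13), this gives $\Delta_k\le c_2+c_3-N\eta/3+o(1)$. The constants $c_2$, $c_3$ and $\eta$ do not depend on $N$, so the density statement follows. ∎

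### A.4 | Proof of Theorem 5

Let $F(C)=\log\det(I+C)$, and let $V$ be the centred version of $\{\tau^{-1/2}\Phi(X_{\mathtt A}),z^{-1/2}X_i\}$. Schur complementation gives
$$\log\det(I+z^{-1}C^\tau_{i|\mathtt A})=F(\operatorname{cov}V)-F(\Sigma/\tau).$$
The same identity for the empirical law, with $\det(I+AA^*)=\det(I+A^*A)$, gives (5). We bound the estimation error of the first term. The second is handled identically.

Write $C=\operatorname{cov}V$ and $\Delta=\widehat C-C=(E_n-E)(V\otimes V)-E_nV\otimes E_nV$, where $E_n$ is the sample mean. The second derivative of $t\mapsto F(C+t\Delta)$ on $[0,1]$ lies in $[-\|\Delta\|_{\rm HS}^2,0]$. Hence
$$|F(\widehat C)-F(C)|\le|\operatorname{tr}\{(I+C)^{-1}\Delta\}|+\tfrac12\|\Delta\|^2_{\rm HS}.\tag{16}$$

Let $k=(s+1)\log p$, and let $c$ denote constants depending only on $L$ and $m_0$. Since $\|V\|^2\le cz^{-1}(s+1+\|\varepsilon_i\|^2)$, Gaussian moment bounds show that $\|V\|^2$ has $L^{2k}$ norm at most $ck/z$. For a Hilbert-valued $\xi$ and $a\ge2$, symmetrization and the Khintchine–Kahane inequality give
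$$\|(E_n-E)\xi\|_{L^a}\le c(a/n)^{1/2}\|\xi\|_{L^a}.$$
Apply this to $\langle V,(I+C)^{-1}V\rangle$ and $V\otimes V$ with $a=2k$, and to $V$ with $a=4k$. As $z\le1$ and $\eta_n\le1$ imply $k\le n$, the right side of (16) has $L^k$ norm at most $c\eta_n$.

There are at most $p^{s+1}=e^k$ pairs $(i,\mathtt A)$, so the largest error among them has expectation at most $c\eta_n$. A wrong order can be selected only if that error is at least $g/(2p)$. Markov's inequality gives the stated bound.

Finally, restricting predictors to the candidate sets can only raise the score of a wrong order. By (2), Theorem 3(a) remains valid for the true orders. So for a fixed model $\liminf g>0$ as $z\to0$, and consistency follows. ∎
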